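# The approximation threshold of uniform size queries for tame submodular classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a monotone submodular function over sets of $k$ items, when only sets of exactly $k$ items may be queried. Feige and Tennenholtz showed that the best ratio in this model is $\frac12$, and that coverage functions allow a ratio of $0.50004$. We determine the best ratio for a wide range of function classes at once. A class consists of the sums of utilities of clients whose types come from a family $\Gamma$, and we associate with it a number $\rho(\Gamma)$, defined by a first order inequality. For every fixed $\epsilon>0$, one polynomial time algorithm achieves the ratio $\rho(\Gamma)-\epsilon$ for all *tame* families. These include every finite family and the family of all gross substitutes valuations. Conversely, if the class contains the function $\min\{|S|,2\}$ on three items, then polynomially many queries cannot achieve $\rho(\Gamma)+\epsilon$. Adding this function to $\Gamma$ never changes $\rho(\Gamma)$.

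Under these two conditions we obtain an exact criterion for when uniform size queries match the ratio $1-\frac1e$ of the greedy algorithm. The ratio $1-\frac1e-\epsilon$ is achievable for all sums of gross substitutes valuations. This includes coverage, and so answers the open question of Feige and Tennenholtz up to $\epsilon$. In contrast, a single client type with four features and three levels of satisfaction forces the ratio below $0.611$.

## 1 Introduction

This work asks how the loss caused by uniform size queries depends on the function being optimized. Section 1.1 defines the function classes that we consider, Section 1.2 illustrates them, and Section 1.3 states the results.

### 1.1 Max k-submodular for a family of types

Let $U$ be a set of $n$ items. All utility functions in this paper are monotone and submodular, and vanish on the empty set. In *max k-submodular* one seeks a set of $k$ items of largest value under such a function $f$. This largest value is denoted by opt. As in [8], the only access to $f$ is through *k-queries*, which return $f(S)$ for a set $S$ of size exactly $k$. Approximation ratios of randomized algorithms refer to the expected value of the output.

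A *type* is a nonzero utility function $\varphi$ on a finite set of *features*. A *client* of type $\varphi$ is a function $S\mapsto\varphi(\pi(S))$, where $\pi$ is a partial map from items to features. For a nonempty family $\Gamma$ of types, $\mathcal F(\Gamma)$ is the class of all nonnegative linear combinations of clients with types in $\Gamma$. The algorithm does not see the clients, and their number is unrestricted.

Every nontrivial class that is closed under nonnegative combinations, under renaming, copying and deleting items, and under adding worthless items has this form: take $\Gamma$ to be the class itself.

### 1.2 Examples

In the scenario of [8], a firm experiments with menus of a fixed length and observes the total satisfaction of its clients. A type describes how a client evaluates a menu. The map $\pi$ describes what each item means to this particular client.

- If $\Gamma$ consists of a type with one feature, then $\mathcal F(\Gamma)$ is the class of *coverage functions*. Every class $\mathcal F(\Gamma)$ contains these functions.
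- The *two-of-three* type is $\min\{|S|,2\}$ on three features. Such a client recognizes three kinds of dishes and wants any two different kinds.
- The *me al* type has a fourth feature $o$, a full meal, and equals $\min\{2,\ |S\setminus\{o\}|+2\cdot 1_{o\in S}\}$.
- *Gross substitutes* types include unit demand valuations and weighted matroid rank functions.
- *Log determinant* types are the functions $\ln\det(I+K_S)$, where $K_S$ is a principal submatrix of a positive semidefinite matrix $K$. They measure the information in noisy Gaussian observations.
- Let $\Delta_i\varphi(S)=\varphi(S\cup\{i\})-\varphi(S)$. A type is *m-alternating* [2] if $(-1)^{j+1}\Delta_{i_1}\cdots\Delta_{i_j}\varphi\ge0$ for $1\le j\le m$. The case $m=2$ gives all types, and the types that are $m$-alternating for all $m$ are the coverage functions.

With general value queries, these classes all behave alike. The greedy algorithm achieves $1-\frac1e$ [11], and any better constant is NP-hard already for coverage [7]. With $k$-queries they behave differently.

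### 1.3 Results

For a vector $x\ge0$ of *rates*, let $R(x)$ be the random set that contains each $i$ independently with probability $1-e^{-x_i}$. We write $\Phi(x)=E[\varphi(R(x))]$, and likewise $F(x)=E[f(R(x))]$. Call a pair $(\rho,\theta)$ with $\theta\ge0$ *valid* for $\varphi$ if for all rates $x$ and all sets $O$ of features,

$$\Phi(x)+\theta\,\langle\nabla\Phi(x),\,1_O-x\rangle\ \ge\ \rho\,\varphi(O). \tag{1}$$

Let $\rho(\Gamma)$ be the largest $\rho$ for which some pair $(\rho,\theta)$ is valid for all types in $\Gamma$. This definition does not involve $n$, $k$ or the clients.

Our algorithm requires a regularity condition. A type is *concave* if for every $S$ the matrix $H_S=(\Delta_i\Delta_j\varphi(S))_{i,j}$ is negative semidefinite. (Its diagonal entries are $-\Delta_i\varphi(S)$.) A type is *C-smooth* if for every $x$ the curve $V(t)=\Phi(tx)$ satisfies $-V''(1)\le C\,V(1)$. A family is *tame* if for some constant $C$, each of its types is concave or $C$-smooth.

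**Theorem 1** *For every $\epsilon>0$ there is a randomized algorithm that uses $n^{O(\epsilon^{-6})}$ k-queries and expected time, and has the following property. For every tame family $\Gamma$ and every $k\ge k_0(\epsilon,C)$, it approximates max k-submodular on $\mathcal F(\Gamma)$ within a ratio of $\rho(\Gamma)-\epsilon$. The algorithm is not given $\Gamma$.*

For $k<k_0$, exhaustive search takes polynomial time. The matching negative result requires neither tameness nor a complexity assumption.

**Theorem 2** *Suppose that $\mathcal F(\Gamma)$ contains the two-of-three function, and fix $\epsilon>0$. No randomized algorithm with polynomially many k-queries achieves a ratio of $\rho(\Gamma)+\epsilon$ on $\mathcal F(\Gamma)$. If the class contains $\min\{|S|,j\}$ for every $j$ and every ground set, then $2^{\Omega(n)}$ k-queries are needed.*

**Corollary 3** *If $\Gamma$ is tame and $\mathcal F(\Gamma)$ contains the two-of-three function, then the supremum of the ratios achievable with polynomially many k-queries is $\rho(\Gamma)$. This holds whether or not the running time is required to be polynomial.*

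The next theorem shows what these results give in specific cases.

**Theorem 4**

*(a) Always $\frac12\le\rho(\Gamma)\le1-\frac1e$. Adding concave types to $\Gamma$, and in particular the two-of-three type, does not change $\rho(\Gamma)$.*

*(b) $\rho(\Gamma)=1-\frac1e$ if and only if $(1-\frac1e,1)$ is valid for every type in $\Gamma$. This pair is valid for all concave types, which include the gross substitutes and log determinant types.*

*(c) If every type has at most $r$ features, then $\Gamma$ is tame and $\rho(\Gamma)\ge\frac12+\frac1{20r}$. If $\Gamma$ contains the meal type, then $\rho(\Gamma)<0.611$.*

*(d) For $m\ge2$, the family of all m-alternating types has $\rho=1-(1-\frac1m)^{m-1}$. It is tame when $m\ge3$.*

By (b), for the families of Corollary 3, whether uniform size queries cause any loss can be decided one type at a time. Theorem 1 and (b) also give the ratio $1-\frac1e-\epsilon$ for coverage, which answers Question 15 of [8] up to $\epsilon$.

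For $m\ge3$ the classes in (d) do not contain the two-of-three function. We prove their ratios optimal only once this function is added, or when replies may be slightly inexact (Section 3.1).

### 1.4 Related work

The model is due to Feige and Tennenholtz [8]. They show that the ratio $\frac12$ of the interchange heuristic of [11] is optimal for general submodular functions. For coverage, they place the ratio of their conditional greedy algorithm between $0.50004$ and $0.582$. We know of no better published guarantee for coverage in this model. Our proofs do not depend on theirs, and Theorem 2 recovers their exponential lower bound for every fixed ratio above $\frac12$.

Other separations between coverage and submodular functions are given and surveyed in [9]. The recent paper [17] studies submodular maximization when queries must be feasible. It treats a lower bound $L$ on the query size by enumerating $n^L$ sets, which is exhaustive search when $L=k$.

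Poisson rounding, the matrices $H_S$, and the concavity of $\Phi$ for matroid rank sums and gross substitutes come from the work of Dughmi, Roughgarden and Yan on truthful mechanisms [4, 5]. Their algorithms evaluate sets of many sizes. Inequalities of the form (1) are used to analyze gradient methods in [10, 12]. Here we show that such an inequality describes the exact power of $k$-queries.

The algorithm uses multiplicative weights [1]. It updates a distribution until certain tests cannot tell it from a hidden target, as in the regularity arguments of [15]. The lower bound hides the optimum by symmetry, as in [8, 16]. The additional difficulty is to do so without leaving the class. The goal of one optimal algorithm for many problems is inspired by Raghavendra's theorem on constraint satisfaction [13].

## 2 Proofs

We write $S+i=S\cup\{i\}$, $f(i|S)=f(S+i)-f(S)$ and $x(A)=\sum_{i\in A}x_i$. We often use the following standard *sampling bound*. If a random subset of $S$ contains each item of $S$ with probability at least $c$, then its expected value is at least $cf(S)$.

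Differentiation gives $\partial_iF(x)=E[f(i|R(x))]$ and $\nabla^2F(x)=E[H_{R(x)}]$. Hence $F$ is a concave function whenever $f$ is a concave type. For every $f$ the entries of $H_S$ are nonpositive, so $t\mapsto F(tx)$ is concave. This and submodularity give

$$\langle\nabla F(x),x\rangle\le F(x),\qquad F(x)+\langle\nabla F(x),1_O\rangle\ge f(O). \tag{2}$$

Thus $(\frac12,\frac12)$ is always valid. Applying (1) with rate $c\geq 0$ on one feature of positive value, and with $O$ either empty or equal to this feature, gives

$$1-e^{-c}\ge\theta ce^{-c},\qquad 1-e^{-c}+\theta(1-c)e^{-c}\ge\rho. \tag{3}$$

So every valid pair has $\theta\le1$ and $\rho\le1-\frac1e$. By compactness, the maximum that defines $\rho(\Gamma)$ is attained.

**Lemma 5** *Let $(\rho,\theta)$ be valid for all types in $\Gamma$, and let $f\in\mathcal F(\Gamma)$. For all $x$, $O$ and $c\in[0,1]$,*
$$F(x)+\theta\langle\nabla F(x),c1_O-x\rangle\ge\rho c f(O).$$
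*If $\Gamma$ is tame, then $f=f_1+f_2$, where $f_1,f_2\in\mathcal F(\Gamma)$, $f_1$ is C-smooth and $f_2$ is concave.*

**Proof.** For a client we have $F(x)=\Phi(\tilde x)$, where $\tilde x_v=x(\pi^{-1}(v))$. Therefore $\langle\nabla F,x\rangle=\langle\nabla\Phi,\tilde x\rangle$ and $\langle\nabla F,1_O\rangle\ge\langle\nabla\Phi,1_{\pi(O)}\rangle$. This gives the case $c=1$ for clients, and hence for their combinations. For general $c$, apply this case to a random subset of $O$ and use the sampling bound.

Smoothness passes from a type to its clients by the same identity. Concavity passes as well, because the matrix of a client is obtained from a matrix of its type by copying, deleting or zeroing rows and the corresponding columns. Both properties are preserved by nonnegative combinations. ■

### 2.1 An algorithm for all tame families

Inequality (1) suggests looking for rates at which the inner product is small. The difficulty is that $k$-queries reveal marginal values only up to an unknown offset. For a set $T$ of size $k-1$ we can evaluate $f(T+i)$, but not $f(T)$. The offset affects only the items outside $T$, so it does not cancel in the inner product. We shall find rates at which the coefficient of the offset is negative, and then its value does not matter.

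We may assume that $n\ge\frac32k$, as otherwise a random set gives a ratio of $\frac23$. By querying, for each item, one set that contains it, we learn opt within a factor of $k$. We can therefore try $O(\log k)$ scalings of $f$, and analyze one for which $\frac k2\le\mathrm{opt}\le k$. By subadditivity, $f(S)\le|S|+k$ for all $S$.

Let $\epsilon\le\frac1{10}$, $L=\epsilon^{-2}$ and $\eta=\epsilon^3$. The **branching algorithm** explores a complete binary tree of depth $\lceil2\eta^{-2}\ln n\rceil$. Every node holds a probability vector $q$ on $U$, which is uniform at the root. At each node the algorithm does the following.

1. Set $x_i=(1-\epsilon)kq_i+\tau$, where $\tau>0$ is chosen so that $E|R(x)|=k-1$.
2. Let $T$ be distributed as $R(x)$ conditioned on having size $k-1$. Draw $\Theta(k^2\epsilon^{-8}\log n)$ samples of $T$. For each sample, query $T+i$ for all $i\notin T$.
3. Let $\hat a_i$ be the sample average of the variable that equals $f(T+i)-\min_{j\notin T}f(T+j)$ if $i\notin T$, and equals $0$ otherwise.
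4. Form two *tests*, $z_i=\min\{\hat a_i,L\}/L$ and $z_i=e^{-x_i}$. For each test create a child whose vector is proportional to $(q_ie^{\eta z_i})_{i\in U}$.

The output is the best set queried. One child favors items that performed well, and the other favors items that are seldom sampled. (We treat $\tau$ as exact. Computing it to polynomially many bits changes the distribution of $T$ by an exponentially small amount.)

Let $a_i$ be the expectation of the variable in Step 3. There are $n^{O(\epsilon^{-6})}$ nodes. By Hoeffding's inequality, with probability at least $1-\epsilon$ the following holds at all of them: $|\hat a_i-a_i|\le\epsilon$ for every $i$, and the sample average of $f(T)$ is at least $E[f(T)]-\epsilon$. We assume this from now on.

Asymptotic notation refers to $k\to\infty$ with $\epsilon$ and $C$ fixed, uniformly in $n$, $f$ and the node. A quantity is *negligible* if it is at most $\exp(-k^{\Omega(1)})$. The random variables below have second moments polynomial in $k$, so events of negligible probability contribute negligibly to their expectations. Put
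$$\delta=k^{-0.4},\qquad\kappa=k^{-0.1},\qquad p_i=1-e^{-x_i},\qquad\bar x_i=\min\{x_i,1/\kappa\}.$$

We use two facts about a set whose items are chosen independently. If its expected size is an integer, then this is a most likely size [3]. Its distribution conditioned on having size $j$ is stochastically increasing in $j$ [6].

**Lemma 6** *At every node, $x(U)\le3k$ and $\tau\sum_ie^{-x_i}\ge\epsilon k/4$. The event $|R(x)|=k-1$ has probability $\Omega(k^{-1/2})$. Moreover, each of the inclusions*
$$R((1-\delta)x)\subseteq T\subseteq R((1+\delta)x)$$
*holds under a suitable coupling, except with negligible probability.*

**Proof.** From $k-1\le x(U)$ we get $\tau n\ge\epsilon k-1$. From $n(1-e^{-\tau})\le k\le\frac23n$ we get $\tau\le2(1-e^{-\tau})$, and hence $\tau n\le2k$. Since $\sum_ie^{-x_i}=n-k+1\ge n/3$, the first two claims follow, and so does $\sum_ip_i(1-p_i)\ge\epsilon k/8$. The probability bound follows from [3] and Chebyshev's inequality.

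For $c=1\pm\delta$, multiply all the odds $p_i/(1-p_i)$ by $c$, and let $R^\pm$ be the resulting independent samples. This does not change the distribution conditioned on size. It changes $p_i$ by $(c-1)p_i(1-p_i)/(1+(c-1)p_i)$, and so moves the expected size by $\Omega(\delta k)$. By the Chernoff bound, $|R^-|\le k-1\le|R^+|$ except with negligible probability. Then [6] gives couplings in which $R^-\subseteq T$ and $T\subseteq R^+$, again except with negligible probability.

The rates of $R^\pm$ are $\ln(1+c(e^{x_i}-1))$. By Bernoulli's inequality, these are at most $cx_i$ when $c>1$ and at least $cx_i$ when $c<1$. ■

In particular, $T$ can be generated by rejection sampling, and an event that is negligible for $R(x)$ is negligible for $T$.

Let $\mu_i=E[f(i|T)]$. Since $F(x)\le2k$, Lemma 6 and the concavity of $F(tx)$ imply, up to negligible terms,

$$\begin{gathered}|E[f(T)]-F(x)|=O(\delta k),\\ \partial_iF((1+\delta)x)\le\mu_i\le\partial_iF((1-\delta)x),\qquad\langle\mu,x\rangle\le3k.\end{gathered} \tag{4}$$

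The same bounds hold for $f_1$ and $f_2$. Also, $\mu_i=O(k^{3/2}e^{-x_i})$. Hence replacing $x$ by $\bar x$ has a negligible effect on $\langle\mu,x\rangle$, and $\sum_ie^{-x_i}(x_i-\bar x_i)$ is negligible too.

**Lemma 7** *There are a node and a set $O'$ of at most $k$ items such that, with $y=(1-\epsilon)^21_{O'}$,*
$$f(O')\ge(1-4\epsilon)\,\mathrm{opt},\qquad\sum_ie^{-x_i}(y_i-x_i)\le-\frac{\epsilon k}5,\qquad\langle\mu,y-x\rangle\le6\epsilon k.$$

**Proof.** Let $O=\{o_1,\dots,o_k\}$ be optimal. Let $w$ be the probability vector on $O$ with $w_{o_j}=f(o_j|\{o_1,\dots,o_{j-1}\})/\mathrm{opt}$. Set $u=(1-\epsilon)\frac1k1_O+\epsilon w$.

At the root, the relative entropy $\sum_iu_i\ln(u_i/q_i)$ is at most $\ln n$. Suppose that a test at some node satisfies $\langle z,u-q\rangle>\eta$. By Hoeffding's lemma, moving to the corresponding child lowers the relative entropy by
$$\eta\langle z,u\rangle-\ln\sum_iq_ie^{\eta z_i}\ \ge\ \eta\langle z,u-q\rangle-\frac{\eta^2}8\ >\ \frac78\eta^2.$$
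Relative entropy is nonnegative, so there is a node at which both tests satisfy $\langle z,u-q\rangle\le\eta$. Fix this node.

Since $a\le\mu$, the first test and (4) give
$$\sum_iu_i\min\{\hat a_i,L\}\le\langle\hat a,q\rangle+\epsilon\le4.$$
Let $O'=\{o\in O:\hat a_o\le L\}$. Then $\epsilon L\,w(O\setminus O')\le4$. By submodularity, $f(O')\ge w(O')\,\mathrm{opt}\ge(1-4\epsilon)\,\mathrm{opt}$.

We have $y\le(1-\epsilon)ku$, so the same display gives $\langle\hat a,y-x\rangle\le\epsilon k$. Consequently $\langle a,y-x\rangle\le5\epsilon k$. The second test and Lemma 6 give
$$\sum_ie^{-x_i}(y_i-x_i)\le\eta k-\tau\sum_ie^{-x_i}\le-\frac{\epsilon k}5.$$

Finally, let $\lambda(T)=\min_{j\notin T}f(j|T)\in[0,k]$ be the unknown offset. Then
$$\langle\mu,y-x\rangle=\langle a,y-x\rangle+E\Big[\lambda(T)\sum_{i\notin T}(y_i-x_i)\Big].$$
The inner sum is at most $\sum_{i\notin T}(y_i-\bar x_i)$. With $R(x)$ in place of $T$, the latter sum has mean at most $-\epsilon k/6$, and the squares of its coefficients add up to $O(k^{1.1})$. By Hoeffding's inequality it is positive with negligible probability, and the same then holds for $T$. So the last expectation is at most a negligible quantity. ■

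The vector $\mu$ refers to samples of a fixed size, whereas (1) refers to independent samples. The next lemma connects the two, and it is the only use of tameness. Let $\mu^j_i=E[f_j(i|T)]$.

**Lemma 8** *At the node of Lemma 7, for each $j\in\{1,2\}$ there are rates $x'$ such that*
$$F_j(x')\le E[f_j(T)]+o(k),\qquad\langle\nabla F_j(x'),y-x'\rangle\le\langle\mu^j,y-x\rangle+o(k).$$

We first deduce Theorem 1.

**Proof.** Let $(\rho,\theta)$ be valid with $\rho=\rho(\Gamma)$. Apply Lemma 5 to $f_1$ and $f_2$, each at the rates given by Lemma 8, and add the results. This gives
$$E[f(T)]+\theta\langle\mu,y-x\rangle\ge\rho(1-\epsilon)^2f(O')-o(k).$$
By Lemma 7, and since $\theta\le1$ and $k\le2\,\mathrm{opt}$, we get $E[f(T)]\ge(\rho-18\epsilon-o(1))\,\mathrm{opt}$. The output is at least as valuable as every sampled set $T$. Allowing for the failure probability, the ratio is at least $\rho-20\epsilon$ for large $k$. Rescaling $\epsilon$ completes the proof. ■

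#### 2.1.1 Comparing fixed size samples with independent samples

We now prove Lemma 8, dropping the index $j$.

**Proof.** *The smooth case.* Take $x'=(1+\delta)x$ and let $V(t)=F(tx)$. By (4), $F(x')\le E[f(T)]+o(k)$ and $\langle\nabla F(x'),y\rangle\le\langle\mu,y\rangle+o(1)$. Smoothness, applied to the rates $tx$, gives $-V''(t)\le CV(t)/t^2$. Hence
$$\langle\nabla F(x'),x'\rangle\ge V'(1+\delta)\ge V'(1-\delta)-O(\delta k)\ge\langle\mu,x\rangle-o(k).$$

*The concave case.* Here marginal values may change abruptly at size $k$, as they do for $\min\{|S|,k\}$, so the previous argument fails. Let $\sigma=\kappa^2$ and $x'=(1-\sigma)x+\sigma y$. We claim that

$$F(x')\le F(x)+\sigma\langle\mu,y-x\rangle+o(\sigma k). \tag{5}$$

This suffices. Indeed, $|\langle\mu,y-x\rangle|=O(k)$ by (4) and Lemma 7, so (5) gives the first assertion. The second follows because $y-x'=(1-\sigma)(y-x)$ and, by concavity of $F$, $\sigma\langle\nabla F(x'),y-x\rangle\le F(x')-F(x)$.

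To prove (5), we exchange some items of $T$, one at a time, for items drawn according to $y$.

Given $T$, form a *pool* $W$ by independent choices. Each $i\notin T$ joins it with probability $\kappa\bar x_i$. Each $i\in T$ joins it with probability $\alpha_i=\sigma\bar x_i/(e^{x_i}-1)\le\sigma$. Let $B=T\setminus W$ and $N=k-1-|B|$. For every $i$ we have $p_i\alpha_i=\kappa\cdot(1-p_i)\kappa\bar x_i$. Therefore, given $(B,W)$, the set $T\cap W$ is a uniformly random subset of $W$ of size $N$.

Let $\Lambda=\sum_i\bar x_ie^{-x_i}$, which is $\Theta(k)$ by Lemma 6. Apply Chernoff bounds before conditioning on the size of $T$, and use the second inequality of Lemma 7. Except with negligible probability,
$$N=(1+o(1))\sigma\Lambda,\qquad|W|-N=(1+o(1))\kappa\Lambda,\qquad y(U\setminus B)\le\Lambda-\frac{\epsilon k}6.$$
Fix such a pair $(B,W)$. Until further notice, expectations are conditioned on it.

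Since $\sigma y(U\setminus B)\le N$, we may define independent variables $Y_1,Y_2,\dots$ that equal $i\notin B$ with probability $\sigma y_i/N$, and otherwise equal a worthless dummy item. Let $X_1,X_2,\dots$ be a uniformly random ordering of $W$, so that $T$ is distributed as $B\cup\{X_1,\dots,X_N\}$. For $0\le j\le N$ put
$$h_j=E\big[f(B\cup\{X_1,\dots,X_{N+1-j}\}\cup\{Y_1,\dots,Y_j\})\big].$$

For $j\le N-2$, condition on $X_1,\dots,X_{N-1-j}$ and $Y_1,\dots,Y_j$, and let $S$ consist of these items and $B$. Let $X,X'$ be the next two items of the ordering, and let $Y,Y'$ be the next two draws. Then
$$h_{j+2}-2h_{j+1}+h_j=E\big[f(S+Y+Y')-2f(S+X+Y)+f(S+X+X')\big].$$
Suppose that $X'$ were an independent copy of $X$. The conditional expectation would then be $v^{\top}H_Sv\le0$, where $v$ is the difference between the distributions of $X$ and $Y$, restricted to real items. An independent copy equals $X$ with probability at most $1/(|W|-N)$, and otherwise is distributed as $X'$. Using submodularity, we obtain
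$$h_{j+2}-2h_{j+1}+h_j\le\frac{E[f(X_{N+1-j}\,|\,B\cup\{X_1,\dots,X_{N-j}\})]}{|W|-N}.$$
The numerators add up to at most $h_0-f(B)$. Therefore

$$h_N\le h_0+N(h_1-h_0)+2\kappa\,(h_0-f(B)). \tag{6}$$

Let $\gamma=E[f(X_{N+1}|T)]$. Then
$$h_0=E[f(T)]+\gamma,\qquad N(h_1-h_0)=\sigma\sum_iy_iE[f(i|T)]-N\gamma,$$
$$(N-2)\gamma=(1+o(1))\,\kappa\,E\Big[\sum_{i\in W\setminus T}f(i|T)\Big].$$
Also, $E[f(B\cup\{Y_1,\dots,Y_j\})]$ is concave in $j$. Replacing $N$ by a Poisson variable of mean $N$ and using Jensen's inequality, we get $h_N\ge E[f(B\cup R(\sigma y))]$.

Now substitute these relations in (6) and average over $(B,W)$. The sum over $W\setminus T$ has expectation $\kappa\langle\mu,\bar x\rangle$. By the sampling bound, $E[f(T)-f(B)]\le\sigma k$. Thus

$$E[f(B\cup R(\sigma y))]\le E[f(T)]+\sigma\langle\mu,y-x\rangle+o(\sigma k). \tag{7}$$

By Lemma 6, except with negligible probability $B$ contains a set whose items are chosen independently, with probabilities
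$$(1-e^{-(1-\delta)x_i})(1-\alpha_i)\ge(1-\delta)\big(1-e^{-x_i}(1+\sigma x_i)\big)\ge(1-\delta)\big(1-e^{-(1-\sigma)x_i}\big).$$
So the left side of (7) is at least $(1-\delta)F(x')-o(1)$. Since $F(x')=O(k)$ and $\delta=o(\sigma)$, inequality (5) follows from (4) and (7). ■

### 2.2 Hardness results

We turn a violation of (1) into an instance in which good and bad items look alike to first order. We then use two-of-three clients to cancel the higher order differences exactly. Write $\rho=\rho(\Gamma)$ and let $0<\epsilon\le\frac1{20}$.

**Lemma 9** *There are $\varphi\in\mathcal F(\Gamma)$, rates $x$ and a set $O$ such that $\varphi(O)=1$, $\Phi(x)<\rho+\epsilon$ and $\langle\nabla\Phi(x),1_O-x\rangle<0$.*

**Proof.** Consider the convex cone in the plane generated by the points
$$\big(\Phi(x)-(\rho+\epsilon)\varphi(O),\ \langle\nabla\Phi(x),1_O-x\rangle\big),$$
over all $\varphi\in\Gamma$, $x$ and $O$. Suppose that it misses the open negative quadrant. Then some nonzero $(\alpha,\theta)\ge0$ has a nonnegative inner product with all these points. The second coordinate can be negative (take $O=\emptyset$), so $\alpha>0$. But then $(\rho+\epsilon,\theta/\alpha)$ is valid for all types, a contradiction.

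Hence some finite positive combination of the points has both coordinates negative. Place the corresponding types on disjoint sets of features, add them with the same weights, and scale. ■

For a function $\psi$ on the nonnegative integers, let $\psi^{[2]}(g)=\psi(g+2)-2\psi(g+1)+\psi(g)$. Call $\psi$ a *mask* if $S\mapsto\psi(|S\cap G|)$ belongs to $\mathcal F(\Gamma)$ for every set $G$ of items.

**Lemma 10** *Suppose that $\mathcal F(\Gamma)$ contains the two-of-three function. For every $d\ge2$, the all ones vector is an interior point of the convex cone*
$$\{(-\psi^{[2]}(0),\dots,-\psi^{[2]}(d-2)):\ \psi\text{ is a mask}\}.$$

**Proof.** Assign features to the items of $G$ independently, giving each feature probability $p\le\frac13$, and average over the assignments. A single feature yields the mask $1-(1-p)^g$. By inclusion and exclusion, the two-of-three function yields the mask $2-3(1-2p)^g+(1-3p)^g$. Hence the cone contains the vectors with coordinates $(1-p)^g$ and $4(1-2p)^g-3(1-3p)^g$.

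If the lemma fails, there is a nonzero vector $\ell$ whose inner products with the cone are nonnegative, and with $\sum_g\ell_g\le0$. The nonzero polynomial $P(p)=\sum_g\ell_g(1-p)^g$ then satisfies
$$P(0)\le0,\qquad P(p)\ge0,\qquad4P(2p)\ge3P(3p)\qquad(0<p\le\tfrac13).$$
By the first two conditions, its lowest term is $cp^j$ with $c>0$ and $j\ge1$. The third then gives $4\cdot2^j\ge3\cdot3^j$, which is false. ■

We now prove Theorem 2.

**Proof.** Take $\varphi,x,O$ from Lemma 9. Let $O(s)$ contain each member of $O$ independently with probability $s$, and let
$$\Psi(s)=E\big[\varphi\big(R((1-s)x)\cup O(s)\big)\big].$$
Then $\Psi(0)<\rho+\epsilon<0.7$, $\Psi'(0)<0$ and $\Psi(1)=1$. So there is a first point $s_1<1$ at which $\Psi'=2\epsilon$, and a point $s^*\in(0,s_1)$ with $\Psi''(s^*)>0$. The function $\tilde\Psi(s)=\Psi(s^*+(1-s^*)s)$ satisfies

$$0<\tilde\Psi(0)\le\rho+3\epsilon,\qquad\tilde\Psi'(0)<2\epsilon,\qquad\tilde\Psi''(0)>0. \tag{8}$$

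Let $y=-\ln(1-s^*)1_O$ and $x'=(1-s^*)x+y$. For large $k$, let $G$ be a uniformly random set of $k$ *good* items, and call the other items *bad*. Define a random partial map $\pi$ from the items to the ground set of $\varphi$, as follows.

- The members of $O$ are assigned to distinct, uniformly random good items.
- Every other good item independently receives $v$ with probability $y_v/k$.
- Every bad item independently receives $v$ with probability $x'_v/k$.

The function $f_0(S)=E_\pi[\varphi(\pi(S))]$ is in $\mathcal F(\Gamma)$, and $f_0(G)\ge1$. Let $h(g)$ be its value on a set $S$ of $k$ items of which $g$ are good. This value does not depend on $n$.

With $(g)_j$ denoting a falling factorial, the probability that $\pi(S)$ misses a given set $A$ is
$$\Big(1-\frac{x'(A)}k\Big)^{k-g}\sum_{J\subseteq O\setminus A}\frac{(g)_{|J|}\,(k-g)_{|O\setminus J|}}{(k)_{|O|}}\Big(1-\frac{y(A)}k\Big)^{g-|J|}.$$
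Regard this as a function of $s=g/k$. As $k\to\infty$ it converges, uniformly on $[0,1]$ together with its first two derivatives, to $e^{-tx(A)}t^{|A\cap O|}$, where $t=(1-s)(1-s^*)$. This is the probability that the random set defining $\tilde\Psi(s)$ misses $A$. Every set function is a linear combination of indicators of missing a set. So, uniformly in $g$,

$$\begin{gathered}h(g)=\tilde\Psi(g/k)+o(1),\qquad k\,(h(g+1)-h(g))=\tilde\Psi'(g/k)+o(1),\\ k^2h^{[2]}(g)=\tilde\Psi''(g/k)+o(1).\end{gathered} \tag{9}$$

Fix $d$. By Lemma 10, a neighborhood of the all ones vector lies in the convex hull of the vectors of finitely many masks. Hence, by (8) and (9), for large $k$ there is a mask $\psi$ with $\psi^{[2]}(g)=-h^{[2]}(g)$ for $g\le d-2$, and with $\psi(1)=O(k^{-2})$. Then $h+\psi$ is affine on $\{0,\dots,d\}$, and its slope $\beta$ is at most $2\epsilon/k$. Define
$$f(S)=f_0(S)+\psi(|S\cap G|)+\max\{\beta,0\}\,|S\setminus G|+\max\{-\beta,0\}\,|S\cap G|.$$
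The last two terms are coverage functions, so $f\in\mathcal F(\Gamma)$. We have $\mathrm{opt}\ge1$. All sets of size $k$ with at most $d$ good items have exactly the same value, which is at most $\rho+5\epsilon+o(1)$.

Regard the output of the algorithm as its last query, and fix its coins. Consider the sequence of queries that it makes when every reply is this common value. This sequence does not depend on $G$. Each set in it has more than $d$ good items with probability at most
$$\xi=\binom k{d+1}\Big(\frac kn\Big)^{d+1}.$$
An algorithm with $Q$ queries therefore has ratio at most $\rho+5\epsilon+o(1)+Q\xi$. For $n=k^4$ we have $\xi\le n^{-(d+1)/2}$. Since $d$ and $\epsilon$ are arbitrary, the first claim follows.

For the second claim, choose $s_0\in(0,1)$ such that $\tilde\Psi''>0$ and $\tilde\Psi'<2\epsilon$ on $[0,s_0]$. Take
$$d=\lfloor s_0k\rfloor,\qquad\psi(g)=\sum_{j=1}^{d-1}h^{[2]}(j-1)\min\{g,j\}.$$
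By (9) the coefficients are nonnegative, so $\psi$ is a mask. Again $h+\psi$ is affine on $\{0,\dots,d\}$, with slope $h(d)-h(d-1)\le2\epsilon/k$. Define $f$ as before and take $n=\lceil2ek/s_0\rceil$. Then $\xi\le2^{-(d+1)}=2^{-\Omega(n)}$. ■

### 2.3 Computing the threshold

We prove the four parts of Theorem 4 in turn. Given $\varphi$, $x$ and $O$, abbreviate $\Phi=\Phi(x)$, $P=\langle\nabla\Phi(x),1_O\rangle$ and $Q=\langle\nabla\Phi(x),x\rangle$. Let
$$V(t)=\Phi(tx),\qquad w(t)=E[\varphi(R(tx)\cup O)]-\varphi(O),\qquad u(t)=\varphi(O)+w(t)-V(t).$$
Then $Q=V'(1)$, and $w$ is concave and nondecreasing with $w(0)=0$. The quantity $u(t)$ is the expected marginal value of $O$ with respect to $R(tx)$, so $P\ge u(1)$.

**Proof of (a).** The bounds on $\rho(\Gamma)$ follow from (2) and (3).

Let $\varphi$ be concave, let $\theta\in[\frac12,1]$, and put $c=2-1/\theta$. Concavity of $\Phi$ gives
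$$\Phi+cP-Q\ge\Phi(c1_O)\ge(1-e^{-c})\varphi(O).$$
Add $\theta$ times this inequality to $1-\theta$ times the inequality $\Phi+P\ge\varphi(O)$. Since $\theta c+1-\theta=\theta$, the result says that $(1-\theta e^{-c},\theta)$ is valid for $\varphi$.

Now let $(\rho(\Gamma),\theta)$ be valid for the types in $\Gamma$. Taking $c=0$ in (3) gives $\theta\ge\rho(\Gamma)\ge\frac12$. Taking $c=2-1/\theta$ gives

$$\rho(\Gamma)\le1-\theta e^{1/\theta-2}. \tag{10}$$

So the same pair is valid for every concave type. The two-of-three type is a matroid rank function, and is concave by (b). ■

**Proof of (b).** The right side of (10) equals $1-\frac1e$ at $\theta=1$ and is smaller elsewhere. This gives the criterion. Its validity for concave types is the case $\theta=1$ of the computation above.

For gross substitutes we recall the argument behind [5]. Write $M=-H_S$. Monotonicity and submodularity give $M_{ii}\ge M_{ij}\ge0$. The local characterization of gross substitutes [14] gives $M_{ij}\ge\min\{M_{il},M_{jl}\}$ for distinct $i,j,l$. So for every $c>0$, the condition $M_{ij}\ge c$ is an equivalence relation on $\{i:M_{ii}\ge c\}$. Its indicator matrix is positive semidefinite, and $M$ is the integral of these matrices over $c$.

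For a log determinant type, the Schur complement of $I+K_S$ in $I+K$ is $I+K'$, with $K'$ positive semidefinite. Put $c_{ij}=K'_{ij}/\sqrt{(1+K'_{ii})(1+K'_{jj})}$ for $i,j\notin S$. Then $M_{ij}=-\ln(1-c_{ij}^2)$ for $i\ne j$, and $M_{ii}=-\ln(1-c_{ii})\ge-\ln(1-c_{ii}^2)$. Expanding the logarithm and using the Schur product theorem shows that $M$ is positive semidefinite. ■

**Proof of (c).** We have $\Phi\ge(1-e^{-x_i})\varphi(\{i\})$. Also $|\partial_{ii}\Phi|\le e^{-x_i}\varphi(\{i\})$, and $|\partial_{ij}\Phi|\le e^{-x_i-x_j}\varphi(\{i\})$ for $i\ne j$. Hence each term $x_ix_j|\partial_{ij}\Phi|$ of $-V''(1)$ is at most $2\Phi$, and the type is $2r^2$-smooth.

For the lower bound, the case $\varphi(O)=0$ follows from (2), so scale to $\varphi(O)=1$. Let $D=\Phi-Q$. Keeping only the diagonal terms of the Hessian, we get
$$D=-\int_0^1tV''(t)\,dt\ge\frac12\sum_ix_i^2\,\partial_i\Phi(x).$$
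Moreover, $\varphi(i|S)\le\varphi(i|S\cup O)+1$. With the Cauchy–Schwarz inequality this gives
$$Q\le w'(1)+\sum_ix_i\min\{1,\partial_i\Phi\}\le w(1)+\sqrt{2rD}.$$
For $\theta=\frac12+\frac1{10r}$, we use $P\ge1+w(1)-\Phi$ to obtain
$$\begin{aligned}\Phi+\theta(P-Q)&\ge\theta+\theta w(1)+(1-\theta)D-(2\theta-1)Q\\&\ge\theta+(1-\theta)D-(2\theta-1)\sqrt{2rD}\\&\ge\theta-\frac{r(2\theta-1)^2}{2(1-\theta)}\ \ge\ \frac12+\frac1{20r}.\end{aligned}$$

For the meal type, take $O=\{o\}$, with rate $0$ on $o$ and rate $0.57$ on each other feature. With $q=e^{-0.57}$,
$$P=2-\Phi=3q^2-q^3\in(0.778,0.779),\qquad Q=0.57\,(6q^2-3q^3)>0.78.$$
Since $P<Q$, every valid pair has $\rho\le\Phi/2<0.611$. ■

**Proof of (d).** Let $\theta=1-\frac1m$ and $\rho=1-\theta^{m-1}$. For $a>0$ let $K_a(t)=\max\{1-t/a,0\}^{m-1}$.

*Upper bound.* Take a feature $o$ and $N^2$ other features. Let $\varphi(S)=1$ if $o\in S$, and $\varphi(S)=1-K_N(|S|)$ otherwise. The finite differences of $K_N$ alternate in sign up to order $m$, so $\varphi$ is $m$-alternating. Take $O=\{o\}$, with rate $0$ on $o$ and rate $\frac1{mN}$ elsewhere. As $N\to\infty$, the concave functions $V$ tend to $1-K_m$. Hence $\Phi\to\rho$, and both $Q=V'(1)$ and $P=1-V(1)$ tend to $\theta^{m-1}$. So no valid pair has a first coordinate above $\rho$. Together with (a), this settles $m=2$.

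*Tameness.* Let $m\ge3$. As $\Delta_i\Delta_i=-\Delta_i$, the sign conditions also hold with repeated indices. Therefore $(-1)^{j+1}V^{(j)}\ge0$ and $(-1)^{j+1}w^{(j)}\ge0$ for $1\le j\le m$. In particular $V'$ is convex and nonnegative, so $V(1)=\int_0^1V'\ge-V''(1)/2$. The type is $2$-smooth.

*Lower bound.* The marginal value of $O$ is a sum of marginal values of single features. Hence $(-1)^ju^{(j)}\ge0$ for $0\le j\le m-1$. It suffices to show that
$$J(u,w)=V(1)-\theta V'(1)+\theta u(1)-\rho u(0)\ge0,\qquad\text{where }V=w+u(0)-u.$$
The functional $J$ is linear. Let $M_j(t)=(1-t/m)^j$. Taylor's formula at $m$ expresses a smooth function $\phi$ on $[0,m]$ as
$$\phi=\sum_{j<m}\frac{(-m)^j\phi^{(j)}(m)}{j!}M_j+\int_0^m\frac{(-1)^ma^{m-1}\phi^{(m)}(a)}{(m-1)!}K_a\,da.$$
Apply this to $u$ and $w$, using $w(0)=0$ and $u^{(m)}=w^{(m)}-V^{(m)}$. By the signs above, $(u,w)$ is a nonnegative mixture of the following four kinds of pairs, with $0\le j<m$ and $0<a\le m$.

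1. $(0,1-M_j)$. Here $V$ is concave and nondecreasing, so $J\ge0$.
2. $(M_j,0)$. Here $J=\theta^{m-1}-(j+1)\theta^j/m$. This is nonnegative, because $(j+1)\theta^j$ is nondecreasing for $j\le m-1$.
3. $(K_a,0)$. With $s=\max\{1-1/a,0\}\le\theta$, we have $J=\theta^{m-1}-s^{m-1}/m-\theta(m-1)(1-s)s^{m-2}$. This vanishes at $s=\theta$, and its derivative in $s$ is $-(m-1)(m-2)s^{m-3}(\theta-s)\le0$. So $J\ge0$.
4. $(-K_a,1-K_a)$. Here $V=0$ and $J=\rho-\theta K_a(1)\ge\rho-\theta^m\ge\frac12-\frac1e>0$. ■

## 3 Discussion

For the families of Corollary 3, the only obstacle to optimization with $k$-queries is a population of random menus to which the optimal items are no better additions than typical items. Inequality (1) measures how bad such menus can be. Neither larger exchanges nor unlimited computation helps to overcome this obstacle with polynomially many queries.

### 3.1 Robustness of our results

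The two-of-three function serves only to cancel differences of order $k^{-2}$. It is not needed if replies are slightly inexact, as in Section 3.1 of [8].

**Proposition 11** *Suppose that an adversary may change every reply by a factor of $1\pm k^{-3/2}$. For every tame $\Gamma$ and every $\epsilon>0$, polynomially many k-queries achieve the ratio $\rho(\Gamma)-\epsilon$ for all large $k$, and cannot achieve $\rho(\Gamma)+\epsilon$.*

**Proof.** After scaling, the errors change each $\hat a_i$ by $O(k^{-1/2})$. This can be absorbed in the accuracy $\epsilon$ used in Section 2.1. Choosing the output according to inexact replies loses a factor of $1-o(1)$.

For the negative part, take $\psi=0$ and $\beta=h(1)-h(0)$ in the proof of Theorem 2. By (9), the values of sets with at most $d$ good items differ by $O(k^{-2})$. By (8), they are bounded away from zero. So the adversary can give the same reply to all these sets, and the rest of the proof is unchanged. ■

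### 3.2 Open questions

We do not know whether either hypothesis of Corollary 3 can be removed when replies are exact and the running time is polynomial.

**Question 12** *Is $\rho(\Gamma)$ the polynomial time threshold for every finite family $\Gamma$? Is there a family that is not tame and whose threshold is below $\rho(\Gamma)$?*

The branching algorithm explores the whole tree because it cannot tell which of the two tests moves it towards the optimum.

**Question 13** *Can the ratio $\rho(\Gamma)-\epsilon$ be achieved for every tame family in time polynomial in both $n$ and $1/\epsilon$?*
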